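\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem*{theoremA}{Theorem A}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\len}{\operatorname{len}}

\begin{document}

\begin{center}
ON EXTREME VALUE INFERENCE WITHOUT SECOND ORDER CONDITIONS\\
AND ITS UNIVERSAL LIMIT LAWS
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent \textit{ABSTRACT}.\\
Consider $n$ independent observations from a distribution function ($df$) $F$, known only to lie in an extremal domain of attraction with some index $\gamma$, and let $U(n)=F^{-1}(1-1/n)$ be the return level. We first find all the limit laws that an estimator $\hat x_n$ of $U(n)$ can have on the whole Fr\'echet domain. A law $L$ is the limit of $\gamma^{-1}\log(\hat x_n/U(n))$ for some estimator and every such $F$ if and only if, for each $\delta>0$, there is $M$ with
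\[
L([x-\delta,x+\delta])\ge \exp(-e^{M(1+|x|)}),\qquad x\in\R .
\]
Thus every nondegenerate normal law occurs, but consistency is impossible. Next, for any $\varepsilon>0$, one estimator recovers the law of the sample maximum with vanishing error and asymptotic probability at least $1-\varepsilon$, in all domains with $\gamma\ge-1/2$. Neither $\varepsilon=0$ nor $\gamma<-1/2$ can be reached. Finally, a data-driven number of extremes makes the classical extreme quantile estimator asymptotically normal for every $F$ in all three domains, outside a set of sample sizes whose logarithmic measure grows as slowly as we wish. The size of this set is of optimal order. No such result can hold for $\gamma$ itself.

\section{Introduction}

Our purpose is to find out which limit theorems of extreme value statistics survive when the second order conditions are dropped. Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of $n$ independent observations with $df$ $F$. For positive data, the generalized Hill process of Diop and Lo (see \cite{DL}) is
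\[
T_n(\tau)=k^{-\tau}\sum_{j=1}^k j^\tau(\log X_{n-j+1,n}-\log X_{n-j,n}).
\]
Lo, Deme and Diop \cite{LDD} showed that for $0<\tau<1/2$ its limit law is that of a multiple of $\sum_j j^{\tau-1}(E_j-1)$, where the $E_j$ are independent standard exponential variables. The Weibull domain was treated later in \cite{FLAN}.

In their Section 4.2, the authors of \cite{LDD} stress that their bias condition is then automatically satisfied. They regard this generality as the reward for giving up normality. That comment overlooks a factor $k^\tau$ (see Subsection \ref{sub:hill}), but it raises a basic question. Which limit laws can hold for \emph{every} $df$ in a domain of attraction, and must they be non-Gaussian?

Let us fix the vocabulary, following \cite{dHF}. We write $F\in D(G_\gamma)$ if, for some $a_n>0$ and $b_n$,
\begin{equation}\label{doa}
F^n(a_nx+b_n)\to G_\gamma(x)=\exp(-(1+\gamma x)^{-1/\gamma}),\qquad 1+\gamma x>0 .
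\end{equation}
The cases $\gamma>0$, $\gamma=0$ and $\gamma<0$ are the Fr\'echet, Gumbel and Weibull domains. In applications, (\ref{doa}) is invoked to estimate the law $F^n$ of a future maximum and the return levels $U(x)=F^{-1}(1-1/x)$ for $x\ge n$.

Under (\ref{doa}) alone, $\gamma$ and the intermediate quantiles can be estimated consistently. For return levels, Weissman \cite{W} and M\"uller and Wang \cite{MW} use a fixed number $k$ of extremes. This needs only (\ref{doa}), but the normalized error does not vanish. De Valk \cite{dV} studies approximations on a logarithmic scale.

The Gaussian limit theorems of Dekkers and de Haan \cite{DdH} and of \cite[Chapter 4]{dHF} let $k\to\infty$ at a speed tied to the unknown rate of convergence in (\ref{doa}). The data-driven choices of $k$ in \cite{DK,FHP} assume a negative second order parameter $\rho$. The adaptive methods of \cite{GS,CK,BT}, and that of Lederer, Sabourin and Taheri \cite{LST}, which requires only regular variation, bound the error in the index or in the fitted tail. They do not give limit laws. The lower bounds of \cite{HW,N} concern classes with a prescribed polynomial rate. To our knowledge it was not known whether (\ref{doa}) suffices even for the consistent estimation of $U(n)$.

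We prove four results.
\begin{enumerate}
\item Theorem \ref{t1} characterizes the limit laws for $U(n)$ that can hold throughout the Fr\'echet domain.
\item Theorem \ref{t2} shows that $F^n$ can be learned with probability as close to one as desired, but not equal to one, exactly when $\gamma\ge-1/2$.
\item Theorem \ref{t3} gives Gaussian confidence intervals for extreme quantiles, valid for every $F$ in every domain of attraction, outside a very thin set of sample sizes.
\item Theorem \ref{t4} shows that such a set is unavoidable, and that nothing comparable holds for $\gamma$.
\end{enumerate}
The negative statements for $\gamma>0$ persist under the usual second order condition, as soon as $\rho=0$ is allowed.

Some of our devices are borrowed. The comparison of successive estimators is Lepski's \cite{L}. The use of summable error probabilities comes from tests of power one \cite{R}. The gluing of counterexamples follows the proofs of arbitrarily slow rates \cite{D}. The contrast between all and almost all sample sizes has a known analogue in the prediction of ergodic sequences \cite{B,Ry}. The role of $\gamma=-1/2$ in parametric models is classical \cite{IH,S}.

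Section \ref{s2} collects the representations and conditions. Section \ref{s3} contains the theorems and their proofs, and Section \ref{s4} their consequences. The lemmas are proved in Section \ref{s5}, and Section \ref{s6} concludes.

\section{Representation Tools}\label{s2}

Put $Q(t)=U(e^t)$ for $t>0$, and $h_\gamma(s)=\int_0^se^{\gamma u}du$. Let
\[
\Gamma_j=E_1+\dots+E_j,\qquad w_j=\log(j/\Gamma_j),\qquad e_{n,j}=w_j+\log(\Gamma_{n+1}/n).
\]
Our statements involve only the law of the sample for each $n$. We may therefore take
\begin{equation}\label{rep}
X_{n-j+1,n}=U(\Gamma_{n+1}/\Gamma_j)=Q(\log(n/j)+e_{n,j}),\qquad 1\le j\le n .
\end{equation}
Recall that $(\Gamma_j/\Gamma_m)_{j<m}$ is independent of $(\Gamma_j)_{j\ge m}$.

For $x_0>x_1>x_2$, let $\Pi(x_0,x_1,x_2)=(b,a,g)$ solve $b+ah_g(-i\log2)=x_i$, $i=0,1,2$. Explicitly,
\[
b=x_0,\qquad g=\log_2\frac{x_0-x_1}{x_1-x_2},\qquad a=\frac{x_0-x_1}{|h_g(-\log 2)|}.
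\]
This map is a diffeomorphism onto $\R\times(0,\infty)\times\R$. The Pickands fit at rank $k$ is
\begin{equation}\label{pick}
(\hat b,\hat a,\hat\gamma)=\Pi(X_{n-k+1,n},X_{n-2k+1,n},X_{n-4k+1,n}).
\end{equation}
An estimator that is undefined, because of ties for instance, is given an arbitrary value. The following facts are in \cite[Sections 1.1, 1.2, 3.3 and B.1]{dHF}.

\begin{theoremA}
Let $F\in D(G_\gamma)$.
\begin{enumerate}
\item For some function $a(\cdot)>0$, $(Q(t+s)-Q(t))/a(t)\to h_\gamma(s)$ as $t\to\infty$, locally uniformly in $s$. One may take $a_n=a(\log n)$ and $b_n=U(n)$ in (\ref{doa}).
\item (Potter) Let $\gamma>0$ and $q=\log Q$. For each $\eta>0$, and all sufficiently large $t$ and $t'$,
\[
|q(t')-q(t)-\gamma(t'-t)|\le\eta(1+|t'-t|).
\]
\item The estimator $\tilde\gamma_n$ given by (\ref{pick}) with $k=\lfloor\sqrt n\rfloor$ tends to $\gamma$ in probability.
\end{enumerate}
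\end{theoremA}

Potter's bound suggests the norm $\|z\|_*=\sup_j|z_j|/(1+\log j)$ on bounded sequences $z=(z_j)_{j\ge1}$. We call a \emph{rule} a measurable real function $\phi(z)$, possibly depending on auxiliary variables independent of $w=(w_j)$, such that
\begin{itemize}
\item $\phi(z+c)=\phi(z)+c$ for every constant $c$;
\item almost surely, $\phi$ is $\|\cdot\|_*$-continuous at the point $w$.
\end{itemize}

Two small classes suffice for our negative results. The class $\mathcal P$ consists of the laws of $e^{q(E_1)}$ with $q$ \emph{polygonal}: continuous, strictly increasing, with $q(0)=0$ and finitely many linear pieces. These laws have an exact Pareto tail, whose index is the last slope of $q$. We write $\PP_q$ for the corresponding probability. The class $\mathcal S$ consists of the $F\in D(G_1)$ that satisfy the second order condition with $\rho=0$: for $q=\log Q$ and some positive $A(t)\to0$,
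\[
\frac{q(t+s)-q(t)-s}{A(t)}\to s\qquad(t\to\infty,\ s\in\R).
\]

Counterexamples in $\mathcal S$ are built as follows. Put $\gamma_i=1+1/i$.
\begin{itemize}
\item A \emph{stage of order} $i\ge2$ is a pair $(t_0,q)$, where $t_0\ge i$ and $q$ is polygonal with slope $\gamma_i$ on $[t_0,\infty)$.
\item A \emph{move} from this stage is a pair $(\tilde q,N)$, where $N\ge1$ and $\tilde q$ is polygonal, equals $q$ on $[0,t_0]$, and has slopes within $i^{-2}$ of $\gamma_i$ afterwards.
\end{itemize}
Lemma \ref{glue} turns any assignment of moves to stages into a single $F\in\mathcal S$.

We use two conditions. The first concerns a probability law $L$ on $\R$:
\begin{equation}
\forall\delta>0\ \ \exists M<\infty\ \ \forall x\in\R:\qquad L([x-\delta,x+\delta])\ge\exp(-e^{M(1+|x|)}). \tag{T}
\end{equation}
The second concerns a sequence $(K_n)_{n\ge2}$ chosen by the statistician:
\begin{equation}
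4\le K_n\uparrow\infty,\qquad (\log K_n)/\log n\downarrow0. \tag{K}
\end{equation}
Such a sequence may grow arbitrarily slowly. For a set $S$ of integers, put
\[
\Lambda(S,N)=\sum_{n\in S,\,n\le N}1/n .
\]
The set has logarithmic density zero if $\Lambda(S,N)=o(\log N)$. Finally, $\|\cdot\|$ is the supremum norm of functions and $\len(I)$ is the length of an interval.

\section{The results}\label{s3}

Call $L$ \emph{universal} on a class of $df$'s with positive indices if there is a sequence of estimators $\hat x_n>0$ such that, for every $F$ in the class,
\begin{equation}\label{univ}
\gamma^{-1}\log(\hat x_n/U(n))\to_d L .
\end{equation}

\begin{theorem}\label{t1}
For a probability law $L$ on $\R$, the following are equivalent.
\begin{enumerate}
\item $L$ is universal on $\bigcup_{\gamma>0}D(G_\gamma)$.
\item $L$ is universal on $\mathcal P\cup\mathcal S$.
\item $L$ satisfies (T).
\end{enumerate}
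This holds whether or not randomized estimators are allowed.
\end{theorem}

\begin{remark}
By regular variation, (\ref{univ}) is equivalent to $-\log\{n(1-F(\hat x_n))\}\to_dL$. So $L$ describes the logarithm of the ratio of the actual return period of $\hat x_n$ to the nominal one.
\end{remark}

\begin{proof}
Clearly (1) implies (2).

\emph{(2) implies (3).} Assume (2), and suppose that (T) fails for some $\delta$. Choose $x_0$ with $L((x_0-\delta,x_0+\delta))>0$. Consider a stage $(t_0,q)$ of order $i$. Put $M=2i^2(1+|x_0|)+\log(2i)$, and choose $x$ with
\[
L([x-\delta,x+\delta])<\exp(-e^{M(1+|x|)}).
\]
Put $s=x-x_0$ and $d=2i^2(1+|s|)$. By (\ref{univ}) for $\PP_q$, there is $n>e^{t_0+d}$ for which the event
\[
\mathcal A=\{|\gamma_i^{-1}(\log\hat x_n-q(\log n))-x|\le\delta\}
\]
satisfies $\PP_q(\mathcal A)<\exp(-e^{M(1+|x|)})$.

Let $\chi$ go linearly from $0$ to $s$ on $[\log n-d,\log n]$ and be constant on either side. Put $\tilde q=q+\gamma_i\chi$. Then $(\tilde q,n)$ is a move, and
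\[
\mathcal A=\{|\gamma_i^{-1}(\log\hat x_n-\tilde q(\log n))-x_0|\le\delta\}.
\]
By Lemma \ref{kl}, the Kullback--Leibler divergence between the two samples is at most $e^d$. The data processing inequality gives
\[
\PP_{\tilde q}(\mathcal A)\log(1/\PP_q(\mathcal A))\le e^d+\log2 .
\]
Since $d\le2i^2(1+|x_0|)(1+|x|)$, we get $\PP_{\tilde q}(\mathcal A)\le2e^{d-M(1+|x|)}\le1/i$.

Lemma \ref{glue} now provides $F\in\mathcal S$ and $n_i\to\infty$ with
\[
\PP(|\gamma_i^{-1}\log(\hat x_{n_i}/U(n_i))-x_0|\le\delta)\le2/i .
\]
The index of $F$ is $1=\lim\gamma_i$. This contradicts (\ref{univ}) and the choice of $x_0$.

\emph{(3) implies (1).} Lemma \ref{law} gives a rule $\phi$ such that $\phi(w)$ has law $L$. Put $k=\lfloor\sqrt n\rfloor$ and $g_n=\max(\tilde\gamma_n,1/n)$. Define
\[
z_{n,j}=g_n^{-1}\log X_{n-j+1,n}+\log j\quad(j\le k),\qquad z_{n,j}=z_{n,k}\quad(j>k),
\]
and take $\hat x_n=\exp(g_n\phi(z_n))$.

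Let $F\in D(G_\gamma)$ with $\gamma>0$, and put $c_n=g_n^{-1}\log U(n)$. The sequence $w$ tends to zero almost surely, and $g_n\to_P\gamma$. So (\ref{rep}) and Potter's bound give
\[
\max_{j\le k}\frac{|z_{n,j}-c_n-w_j|}{1+\log j}\to_P0 .
\]
As $\sup_{j\ge k}|w_j|\to0$, it follows that $\|z_n-c_n-w\|_*\to_P0$. The two properties of a rule yield
\[
\gamma^{-1}\log(\hat x_n/U(n))=(g_n/\gamma)\,\phi(z_n-c_n)\to_P\phi(w).
\]

It remains to remove the randomization. Split the original sample into consecutive pairs. Given the unordered pairs, the orientations of those with distinct entries are independent fair bits, and their number $m_n$ tends to infinity. Use them to draw one of the $2^{m_n}$ dyadic midpoints of $(0,1)$. Insert it into the conditional quantile function of $\hat x_n$ given the order statistics, which does not depend on $F$. This changes the conditional $df$ of the estimator by at most $2^{-m_n}$.
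\end{proof}

We now consider all the domains. For an estimator $\hat H_n$ of the $df$ $F^n$, define its probability of success by
\[
\pi(F)=\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\ \PP(\|\hat H_n-F^n\|\le\delta).
\]

\begin{theorem}\label{t2}
\begin{enumerate}
\item For every $\varepsilon>0$ there is an estimator with $\pi(F)\ge1-\varepsilon$ for all $\gamma\ge-1/2$ and all $F\in D(G_\gamma)$.
\item No estimator has $\pi(F)=1$ for all $F\in\mathcal P\cup\mathcal S$.
\item If $\gamma<-1/2$, every estimator has $\pi(F)=0$ for some $F\in D(G_\gamma)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $H_r$ be the fit defined before Lemma \ref{fit}. By that lemma there are integers $r_1<r_2<\cdots$ such that, for $y_j=h_\gamma(-\log\Gamma_j)$,
\[
\PP(\|H_{r_l}(y)-G_\gamma\|\ge2^{-l})\le\varepsilon2^{-l}\qquad\text{for all }\gamma\in[-1/2,l].
\]
Let $H^{(l)}$ be $H_{r_l}$ applied to $X_{n,n},X_{n-1,n},\dots$. Start at $l_0=\max(1,\lceil\tilde\gamma_n\rceil+1)$. Stop at the first $l\ge l_0$ such that either $H^{(l+1)}$ needs more than $n$ observations, or $\|H^{(l+1)}-H^{(l)}\|>2^{1-l}$. Return $\hat H_n=H^{(l)}$.

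Let $F\in D(G_\gamma)$ with $\gamma\ge-1/2$, and fix an integer $m\ge\gamma+3$. With probability tending to one, $\max(1,\gamma)\le l_0\le m$. By (\ref{rep}) and Theorem A, $(X_{n-j+1,n}-b_n)/a_n\to y_j$ for each $j$. Each $H_r$ is continuous and affine equivariant, and the convergence (\ref{doa}) is uniform. Hence the event
\[
\{\|H^{(l)}-F^n\|<2^{-l}\ \text{ for all } \max(1,\gamma)\le l\le m\}
\]
has probability at least $1-\varepsilon-o(1)$. When both events occur, the procedure does not stop before $m$, and
\[
\|\hat H_n-F^n\|\le2^{-m}+\sum_{l\ge m}2^{1-l}=5\cdot2^{-m}.
\]
Since $m$ is arbitrary, $\pi(F)\ge1-\varepsilon$.

(2) Otherwise the $e^{-1}$-quantile of $\hat H_n$ would satisfy (\ref{univ}) with $L$ the unit mass at zero, which violates (T).

(3) This is a parametric obstruction. Let $F_\theta=G_\gamma(\cdot-\theta)$ and $\beta=1/|\gamma|<2$. Up to an affine change, this is the location family of the law with hazard rate $\beta x^{\beta-1}1_{x>0}$.

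For two densities $f_1,f_2$ with hazard rates $\lambda_1,\lambda_2$ and survival functions $S_1,S_2$, we have $\int(\lambda_1+\lambda_2)\sqrt{S_1S_2}=2$. Therefore
\[
\int(\sqrt{f_1}-\sqrt{f_2})^2=\int(\sqrt{\lambda_1}-\sqrt{\lambda_2})^2\sqrt{S_1S_2}\le\int(\sqrt{\lambda_1}-\sqrt{\lambda_2})^2 .
\]
For a shift $t$ the last integral is $C|t|^\beta$ by scaling, and $C<\infty$ because $\beta<2$. So, for $|t|\le\eta n^\gamma$, the samples from $F_\theta$ and $F_{\theta+t}$ are within $C'\eta^{\beta/2}$ in total variation.

Put $p_n(\theta)=\PP_\theta(\|\hat H_n-F_\theta^n\|\le\delta)$ and $\theta_j=\theta+j\eta n^\gamma/m$, $1\le j\le m$. By max-stability, the mutual distances of the $F_{\theta_j}^n$ are positive and do not depend on $n$ or $\theta$. For small $\delta$ the $m$ events of success are thus disjoint, and
\[
m^{-1}\sum_{j}p_n(\theta_j)\le m^{-1}+C'\eta^{\beta/2}.
\]
Integrating over $\theta\in[0,1]$ and applying Fatou's lemma, we get $\int_0^1\pi(F_\theta)d\theta\le m^{-1}+C'\eta^{\beta/2}$. Let $m\to\infty$ and $\eta\to0$.
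\end{proof}

We turn to confidence intervals. Let $\mathcal G$ be the translation invariant family of the functions $\ell=b+ah_g$, with $a>0$ and $b,g\in\R$. Say that a function $f$ on $(0,\infty)$ has a $(d,\eta)$-\emph{fit at} $t>d$ if, for some $\ell\in\mathcal G$,
\[
\ell(s-\eta)\le f(s)\le\ell(s+\eta)\qquad\text{for all }|s-t|\le d .
\]
The empirical version of $Q$ is $Q_n(s)=X_{n-j+1,n}$, where $j=\lceil ne^{-s}\rceil$.

We use $k$ extremes only if the corresponding fit has held at a long succession of lower levels, where the data can check it. Fix $(K_n)$ satisfying (K), and consider the grid $\{2^{2^i}:i\ge1\}$. Let $\kappa_n$ be the largest grid point not exceeding $K_n$. The sample sizes sharing a value of $\kappa_n$ form a \emph{block}; let $\nu_n$ be the first element of the block of $n$. A grid point $k\le\kappa_n$ is \emph{accepted} if
\[
Q_n\text{ has a }(4\log k,1/k)\text{-fit at }\log m\text{ for every integer }m\in[\sqrt{\nu_n},\,n/k^8].
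\]
Let $\hat k$ be the largest accepted point, or $4$ if there is none.

Compute (\ref{pick}) with $k=\hat k$. For $\lambda\ge1$ and $s=\log(\hat k\lambda)$, the estimator of $U(n\lambda)$ of Dekkers and de Haan \cite{DdH} and its standard error are given by
\[
\hat x_n=\hat b+\hat a\,h_{\hat\gamma}(s),\qquad \hat\sigma_n^2=\hat a^2\,v(\hat\gamma)^T\Sigma_{\hat\gamma}\,v(\hat\gamma)/\hat k .
\]
Here $v(g)=(1,h_g(s),\partial_gh_g(s))^T$ and $\Sigma_g=D_gVD_g^T$. The matrix $V$ is $(2^{-\max(i,l)})_{0\le i,l\le2}$, and $D_g$ is the Jacobian matrix at $u=0$ of
\[
u\mapsto\Psi(g,u)=\Pi\big((h_g(u_i-i\log2))_{i=0,1,2}\big).
\]
The matrix $\Sigma_g$ is positive definite and continuous in $g$.

\begin{theorem}\label{t3}
Let $\gamma\in\R$ and $F\in D(G_\gamma)$. Then $\hat k\to_P\infty$, and there is a deterministic set $S_F$ with
\begin{equation}\label{thin}
\Lambda(S_F,N)\le36\log K_N\qquad(N\ge2)
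\end{equation}
such that, for every choice of $\lambda=\lambda(n,\hat k)\in[1,\hat k]$,
\[
\frac{\hat x_n-U(n\lambda)}{\hat\sigma_n}\to_d\mathcal N(0,1)\qquad(n\to\infty,\ n\notin S_F).
\]
If $F\in\mathcal P$, then $S_F$ is finite and, for $\lambda=1$, $\hat\sigma_n/U(n)=O_P(K_n^{-1/5})$.
\end{theorem}

\begin{proof}
\emph{Step 1: empirical and true fits.} By the law of the iterated logarithm, there is an almost surely finite $m_0$ such that
\[
|e_{n,j}|+2/j\le j^{-1/3}\qquad\text{for all }n\ge j\ge m_0 .
\]
The test of $k$ involves only ranks $j\ge k^4$. Suppose that $k\ge16$ and $k^4\ge m_0$. By (\ref{rep}), at all the points $s$ used in this test,
\[
Q(s-1/(2k))\le Q_n(s)\le Q(s+1/(2k)).
\]
At each tested point $\log m$ we obtain two implications.
\begin{enumerate}
\item[(a)] If $Q$ has a $(4\log k+1,1/(2k))$-fit, then $Q_n$ has a $(4\log k,1/k)$-fit.
\item[(b)] If $Q_n$ has a $(4\log k,1/k)$-fit, then $Q$ has a $(3\log k,2/k)$-fit.
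\end{enumerate}
By Theorem A, for fixed $d$ and $\eta$, $Q$ has a $(d,\eta)$-fit at all large $t$. Since $\nu_n\to\infty$, (a) shows that each such $k$ is accepted for all large $n$. Hence $\hat k\to_P\infty$.

\emph{Step 2: the exceptional set.} Fix a block, with values $\kappa$ and $\nu$, and a grid point $k\le\kappa$. Let $m(k)$ be the least integer $m\ge\sqrt\nu$, if there is one, such that $Q$ has no $(3\log k,2/k)$-fit at $\log m$. Put into $S_F$ the elements of the block lying in $[m(k),m(k)k^8]$. The sum of their reciprocals is at most $1+8\log k\le9\log k$.

The logarithms of the grid points double at each step. Summing over $k$ gives at most $18\log\kappa$, and summing over the blocks gives (\ref{thin}).

Let $\mathcal K_n$ be the deterministic set of grid points $k\le\kappa_n$ for which $Q$ has a $(3\log k,2/k)$-fit at $\log n$. Choose such a fit $\ell_{n,k}$ for each of them. Suppose that $n\notin S_F$, $k\le\kappa_n$ and $k\notin\mathcal K_n$. Then $m(k)\le n$, and therefore $m(k)<n/k^8$. So $m(k)$ is tested. By (b), $k$ is rejected if $k\ge16$ and $k^4\ge m_0$. Thus $\PP(\hat k\in\mathcal K_n)\to1$ along $n\notin S_F$. From now on we work along these $n$ and on this event.

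\emph{Step 3: the noise.} Put
\[
\xi_k=\sqrt k\,(w_{2^ik}-w_{k^4})_{i=0,1,2}.
\]
Its law does not depend on $n$, and it tends to $\mathcal N(0,V)$ as $k\to\infty$. For $k\ge16$, the event $\{\hat k=k\}$ depends only on $(\Gamma_j)_{j\ge k^4}$, so it is independent of $\xi_k$. In particular $\xi_{\hat k}=O_P(1)$. Moreover, if $u_{n,k}$ are deterministic vectors with $u_{n,k}^TVu_{n,k}=1$, then
\begin{equation}\label{clt}
u_{n,\hat k}^T\,\xi_{\hat k}\to_d\mathcal N(0,1).
\end{equation}
Indeed, we may condition on $\hat k$, and these vectors lie in a compact set.

\emph{Step 4: linearization.} Write $k=\hat k$, $\ell=\ell_{n,k}$ and $\ell(\log(n/k)+\cdot)=b+ah_g$. Near $\log n$ we have $Q(t-2/k)\le\ell(t)\le Q(t+2/k)$. The ratio of the increments of $\ell$ over $[\log n,\log2n]$ and $[\log(n/2),\log n]$ is $2^g$. Theorem A therefore gives $g\to_P\gamma$.

By (\ref{rep}), the fit and the bound $|e_{n,k^4}|\le1/k$, with probability tending to one,
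\[
X_{n-2^ik+1,n}=b+ah_g\big(-i\log2+k^{-1/2}\xi_{k,i}+O(1/k)\big),\qquad i=0,1,2 .
\]
The map $\Psi$ is smooth and $\Psi(g,0)=(0,1,g)$. Hence
\begin{equation}\label{lin}
\sqrt k\,\big((\hat b-b)/a,\ \hat a/a-1,\ \hat\gamma-g\big)^T=D_\gamma\xi_k+o_P(1).
\end{equation}

Write $v=v(g)$. Since $0<s\le2\log k$, each coordinate of $v(g')$ is within a factor $k^{2|g'-g|}$ of that of $v$. For $g'$ between $g$ and $\hat\gamma$, this factor tends to one in probability. By (\ref{lin}) and the mean value theorem,
\[
\sqrt k\,(\hat x_n-\ell(\log n\lambda))/a=v^TD_\gamma\xi_k+o_P(|v|),\qquad k\hat\sigma_n^2/a^2=(1+o_P(1))\,v^T\Sigma_\gamma v .
\]
The point $\log n\lambda$ lies in the window of the fit, and $e^{gs}=1+gh_g(s)$. So
\[
|U(n\lambda)-\ell(\log n\lambda)|=O_P(ae^{gs}/k)=O_P(a|v|/k),
\]
which is negligible. The limit law follows from (\ref{clt}), with $u_{n,k}=D_\gamma^Tv/(v^T\Sigma_\gamma v)^{1/2}$.

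Finally, let $F\in\mathcal P$. Then $Q$ coincides with an element of $\mathcal G$ on a half-line. Since $\log\kappa_n=o(\log\nu_n)$, all the windows eventually lie in this half-line. Thus $S_F$ is finite, and $\hat k=\kappa_n>\sqrt{K_n}$ with probability tending to one. For $\lambda=1$ we have $a=\gamma U(n/k)$ and $|v|=O(k^\gamma\log k)$. Hence $\hat\sigma_n/U(n)=O_P(k^{-1/2}\log k)$.
\end{proof}

The last theorem marks the limits of the preceding ones.

\begin{theorem}\label{t4}
Let $0<\alpha<1/2$.
\begin{enumerate}
\item Let $I_n$ be random intervals such that, for every $F\in\mathcal P$, $\len(I_n)\to_P0$ and $\liminf\PP(\log U(n)\in I_n)\ge1-\alpha$. Then there are $F\in\mathcal S$ and a set $S$ with $\Lambda(S,N)\to\infty$ such that
\[
\limsup_{n\in S}\PP(\log U(n)\in I_n)\le\alpha .
\]
If $\len(I_n)=O_P(K_n^{-c})$ for every $F\in\mathcal P$, where $c>0$ and (K) holds, one can also obtain $\limsup\Lambda(S,N)/\log K_N>0$.
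\item There are no random intervals $I_n$ such that, for every $F\in\mathcal P\cup\mathcal S$, $\len(I_n)\to_P0$ and $\liminf\PP(\gamma\in I_n)\ge1-\alpha$ as $n\to\infty$ outside some set of logarithmic density zero, which may depend on $F$.
\item Let $\lambda_n\to\infty$ be deterministic. For all estimators $\hat x_n>0$ there is $F\in\mathcal S$ such that $|\log(\hat x_n/U(n\lambda_n))|\to_P\infty$ along a subsequence.
\end{enumerate}
\end{theorem}

\begin{proof}
In each case we describe a move from a stage $(t_0,q)$ of order $i$, and then apply Lemma \ref{glue}.

(1) Take $N$ large and $\delta=i^{-2}$. Under the additional assumption, take instead $\delta=K_N^{-c/2}\le i^{-2}$; then (K) gives $K_n\ge K_N^{3/4}$ for $n\ge N\delta$. In both cases, for $N$ large enough and all $n\in[N\delta,N]$,
\[
\PP_q(\len(I_n)\ge\delta)\le1/i,\qquad \PP_q(q(\log n)\notin I_n)\le\alpha+1/i .
\]
Define $\tilde q$ by adding $\delta$ to the slope on $[\log(N\delta)-1,\log(N\delta)]$. For these $n$ we have $\tilde q(\log n)=q(\log n)+\delta$, so that $\PP_q(\tilde q(\log n)\in I_n)\le\alpha+2/i$.

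By Lemma \ref{kl}, the divergence between the two samples is at most $e\delta$. By Pinsker's inequality they are within $2/i$ in total variation. For the glued $F$, the coverage is thus at most $\alpha+5/i$ throughout $[N\delta,N]$. Take for $S$ the union of these ranges. Each contributes at least $\log(1/\delta)-1$ to $\Lambda(S,N)$.

(2) Suppose that such intervals exist, and keep $\tilde q=q$. As $\gamma_i-1=1/i$, we have $\PP_q(1\in I_n)\le\alpha+1/i$ outside a set of logarithmic density zero. Choose $N\ge i$ such that the set $S_i$ of these $n\in[i,N]$ satisfies $\Lambda(S_i,N)\ge\frac12\log N$.

The glued $F$ has index $1$, and its coverage on $S_i$ is at most $\alpha+2/i$. A set of logarithmic density zero contains only finitely many of the $S_i$. Hence $1-\alpha\le\alpha$, a contradiction.

(3) Choose $n\ge e^{t_0}$ with $\log(\lambda_n/i)>2i^4$. For $1\le j\le i$, define $\tilde q_j$ by adding $j/i^3$ to the slope beyond $\log(in)$. Each change alters the law of the sample by at most $1/i$ in total variation. The values $\tilde q_j(\log n\lambda_n)$ are more than $2i$ apart. So one of the events
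\[
\{|\log\hat x_n-\tilde q_j(\log n\lambda_n)|\le i\}
\]
has $\PP_q$-probability at most $1/i$. Take the corresponding move $(\tilde q_j,n\lambda_n)$. Under the glued $F$, this event has probability at most $3/i$.
\end{proof}

\section{Remarks and Applications}\label{s4}

\subsection{The generalized Hill process}\label{sub:hill}

Let $g_{2,n}$ be the supremum, over the relevant tail, of the absolute value of the Karamata remainder $b$. Condition (C2) of \cite{LDD} reads
\[
g_{2,n}\Big(\sum_{j\le k}j^{2\tau-2}\Big)^{-1/2}\sum_{j\le k}j^{\tau-1}\to0 .
\]
For $\tau<1/2$ this means $k^\tau g_{2,n}\to0$, which is more than $g_{2,n}\to0$. This affects the comment in their Section 4.2, not the statement of their theorem.

Theorem \ref{t4}(2) shows that no other estimator, and no data-driven choice of $k$ or $\tau$, can rescue that comment. Indeed, suppose that some statistics $r_n\to_P\infty$ and $\hat\gamma_n$ satisfied $r_n(\hat\gamma_n-\gamma)=O_P(1)$ throughout the Fr\'echet domain. The intervals $\hat\gamma_n\pm r_n^{-1/2}$ would then contradict the theorem.

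The critical parameter $\tau=1/2$ reappears at the boundary of Theorem \ref{t2}. When $\gamma=-1/2$, the leading error of the location estimator in Lemma \ref{fit} weights $E_j-1$ in proportion to $j^{-1/2}$, up to bounded factors, for $2^r<j\le4^r$. These are the weights of $T_n(1/2)$.

\subsection{Gaussian and non-Gaussian universal laws}

The sample maximum satisfies (\ref{univ}) with the Gumbel law. Its doubly exponential left tail is of the thinnest type that (T) allows. Theorem \ref{t1} shows that $\mathcal N(0,\sigma^2)$ is universal for every $\sigma>0$, so full generality does not require giving up normality. So is $(1-\varepsilon)\delta_0+\varepsilon\mathcal N(0,1)$ for $0<\varepsilon\le1$.

On the other hand, no law carried by a half-line is universal. Neither is the law with density proportional to $\exp(-e^{x^2})$. Since (T) is invariant under translations, the same characterization holds for $U(\lambda n)$ with any fixed $\lambda>0$.

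\subsection{Extrapolation beyond the sample}

In Theorem \ref{t3} one may take $\lambda=\hat k$, so that the return period is of larger order than $n$. Theorem \ref{t4}(3) shows that no deterministic horizon of this kind works for all $F$ and all large $n$.

With $K_n$ of order $\log n$, for example, the exceptional sizes up to $N$ have logarithmic measure $O(\log\log N)$, out of a total of $\log N$. Theorem \ref{t4}(1), with $c=1/5$, shows that no interval as short as ours on $\mathcal P$ can replace (\ref{thin}) by $o(\log K_N)$.

Return levels thus behave better than the index. They depend only on the fitted local index $g$, whereas $\gamma$ is a limit which may be approached arbitrarily slowly.

\section{Lemmas and Tools}\label{s5}

The first lemma gives rules which are very unlikely to be inaccurate when $B=\sup_j|w_j|$ is large.

\begin{lemma}\label{read}
For each $\eta>0$ and each integer $m\ge2$ there is a rule $\theta(z)=z_{J(z)}$, with $J$ almost surely constant near $w$, such that for $0<\delta\le1$ and $x\in\R$,
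\[
\PP(|\theta(w)|>\delta,\ B\ge x)\le C\exp\{-c(m+e^{(x-1)/\eta})\}.
\]
The constants $C,c>0$ depend only on $\delta$.
\end{lemma}

\begin{proof}
Put $\osc_j(z)=\max_{i\le j}z_i-\min_{i\le j}z_i$. Let $J(z)$ be the least integer $J\ge m$ such that $\osc_j(z)<\eta\log j$ for all $j\ge J$. It is finite for bounded $z$, and unchanged when a constant is added to $z$.

Almost surely, $w$ is bounded and $\osc_j(w)\ne\eta\log j$ for all $j\ge2$. Then
\[
\inf_{j\ge2}\frac{|\osc_j(w)-\eta\log j|}{1+\log j}>0 .
\]
Since $|\osc_j(z)-\osc_j(w)|\le2\|z-w\|_*(1+\log j)$, the index $J$ is constant near $w$. So $\theta$ is a rule.

Let $N$ be the last index with $|w_N|>\delta$, or $0$ if there is none. Chernoff's bound for $\Gamma_j$ gives $\PP(N\ge r)\le C_1e^{-c_1r}$, with constants depending on $\delta$. Suppose that $|\theta(w)|>\delta$. Then $N\ge J(w)\ge m$, the supremum $B$ is attained at an index $j\le N$, and $|w_{N+1}|\le1$. Therefore
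\[
B-1\le\osc_{N+1}(w)<\eta\log(N+1).
\]
If also $B\ge x$, then $N+1\ge\frac12(m+e^{(x-1)/\eta})$. The bound follows.
\end{proof}

\begin{lemma}\label{law}
If $L$ satisfies (T), there is a rule $\phi$ such that $\phi(w)$ has law $L$.
\end{lemma}

\begin{proof}
We first fix $t\in\R$ and build a rule such that, for all Borel sets $A$,
\begin{equation}\label{dom}
\PP(\phi(w)\in A)\le1_A(t)+L(A).
\end{equation}
The rule aims at the target $t$, using more and more accurate readings from Lemma \ref{read}. When two successive readings disagree, it moves the target so that its output hardly changes.

\emph{The readings.} Put $R=\lfloor|t|\rfloor+1$. For $i\ge0$, let $\mathcal I_i$ be the family of intervals $[l2^{-i},(l+1)2^{-i})$, $l\in\mathbb Z$. Let $d(I)$ be the distance from $0$ to $I$. By (T), there is $M_i>0$ such that
\[
L(I)\ge\exp(-e^{M_i(1+d(I))})\qquad\text{for all }I\in\mathcal I_i\cup\mathcal I_{i+1}.
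\]
Apply Lemma \ref{read} with $\delta=2^{-i}$ and $1/(2\eta)=M_i+1$. The function
\[
d\mapsto e^{M_i(1+d)}-c\,e^{(M_i+1)(d-R-5)}
\]
is bounded above on $[0,\infty)$. For $m$ large enough we thus obtain a rule $\theta_i$ such that, for all $I\in\mathcal I_i\cup\mathcal I_{i+1}$,
\begin{equation}\label{acc}
\PP\big(|\theta_i(w)|>2^{-i},\ 2B+R+3\ge d(I)\big)\le2^{-i-2}L(I).
\end{equation}
Taking $d(I)=0$ and using the Borel--Cantelli lemma, we see that almost surely $|\theta_i(w)|\le2^{-i}$ for all large $i$.

\emph{The targets.} For all these intervals $I$, let $T_I$ be independent auxiliary variables with laws $L(\cdot\mid I)$. Define $\phi_i=\theta_i+t_i$, where $t_0=t$ and, for $i\ge1$:
\begin{itemize}
\item if $|\theta_i-\theta_{i-1}|\le3\cdot2^{-i}$, then $t_i=t_{i-1}$;
\item otherwise $t_i=T_I$, where $I\in\mathcal I_i$ contains $\phi_{i-1}-\theta_i$. We call this a \emph{reset into} $I$.
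\end{itemize}
In both cases $|\phi_i-\phi_{i-1}|\le3\cdot2^{-i}$. So $\phi_i$ converges, uniformly in $z$, to a function $\phi$ with $\phi(z+c)=\phi(z)+c$.

The differences $w_j-w_l$, $j\ne l$, have continuous laws and are independent of the $T_I$. Almost surely, none of them is a dyadic rational, even after $t$ or some $T_I$ is added. By induction, each $t_i$ is then constant near $w$, and each $\phi_i$ is continuous at $w$. By uniform convergence, $\phi$ is a rule.

\emph{The law.} At $z=w$ we have $|\theta_i|\le B$, hence $|\phi_{i-1}-\theta_i|\le2B+R+3$. A reset at step $i$ requires $|\theta_i|>2^{-i}$ or $|\theta_{i-1}|>2^{-(i-1)}$. By (\ref{acc}), a reset into $I\in\mathcal I_i$ has probability at most $2^{-i}L(I)$. This event is independent of $T_I$.

Almost surely there are finitely many resets and $\theta_i(w)\to0$. So $\phi(w)$ equals the last target, and
\[
\PP(\phi(w)\in A)\le1_A(t)+\sum_{i\ge1}\sum_{I\in\mathcal I_i}2^{-i}L(I)\,\frac{L(A\cap I)}{L(I)} .
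\]
This is (\ref{dom}).

\emph{Exact matching.} The construction is measurable in $t$, because the $\theta_i$ depend on $t$ only through $R$. Drawing $t$ from $L$ gives a rule whose law $\mu_0$ satisfies $\mu_0\le2L$. Then $L_1=(4L-\mu_0)/3$ is a probability law with $L_1\ge2L/3$. So $L_1$ satisfies (T), and $L=\frac14\mu_0+\frac34L_1$. Repeating the argument gives
\[
L=\sum_{r\ge0}\tfrac14\big(\tfrac34\big)^r\mu_r,
\]
where each $\mu_r$ is the law at $w$ of a rule. Choose the $r$th rule with probability $\frac14(\frac34)^r$.
\end{proof}

\begin{lemma}\label{glue}
Suppose that a move is assigned to every stage. Then there is $F\in\mathcal S$ with the following property. For each $i\ge2$, some stage of order $i$ has an assigned move $(\tilde q,N)$ such that
\begin{enumerate}
\item $\log U(x)=\tilde q(\log x)$ for $1<x\le N$;
\item for each $n\le N$, the samples of size $n$ under $F$ and under $\PP_{\tilde q}$ are within $1/i$ in total variation.
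\end{enumerate}
\end{lemma}

\begin{proof}
Start with $t_2=2$ and $q_2(t)=\gamma_2t$. Given the stage $(t_i,q_i)$ and its move $(\tilde q_i,N_i)$, put $t_{i+1}=\max(t_i+i,\log(iN_i))$. Let $q_{i+1}$ equal $\tilde q_i$ on $[0,t_{i+1}]$ and have slope $\gamma_{i+1}$ afterwards.

The $q_i$ converge to a function $q$ which equals $\tilde q_i$ on $[0,t_{i+1}]$. Let $F$ be the $df$ of $e^{q(E_1)}$. Then (1) holds. So does (2), since $n\,\PP(E_1>t_{i+1})\le1/i$.

On $[t_i,t_{i+1})$ we have $q'-1=(1+O(1/i))/i$, and the lengths of these intervals tend to infinity. Taking $A=1/i$ on $[t_i,t_{i+1})$ shows that $F\in\mathcal S$.
\end{proof}

\begin{lemma}\label{kl}
Let $q$ be polygonal with slope $g$ on $[t_1,\infty)$. Let $\tilde q=q+g\chi$ be polygonal, with $\chi=0$ on $[0,t_1]$ and $|\chi'|\le\beta\le1/2$. For samples of size $n$, the Kullback--Leibler divergence satisfies
\[
KL(\PP_{\tilde q}\,\|\,\PP_q)\le n\beta^2e^{-t_1}.
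\]
\end{lemma}

\begin{proof}
We have $\tilde q(t)=q(t+\chi(t))$. The logarithm of the density ratio at the point $\tilde q(t)$ is therefore $\chi(t)-\log(1+\chi'(t))$. After an integration by parts, the divergence for one observation is
\[
\int_{t_1}^\infty e^{-t}\{\chi'(t)-\log(1+\chi'(t))\}\,dt\le\beta^2e^{-t_1}. \qedhere
\]
\end{proof}

For the last lemma, let $r\ge2$, $m=2^{r^2}$ and $y_1>\dots>y_{4m}$. Write $\Pi(y_m,y_{2m},y_{4m})=(y_m,a',g)$, and put
\[
a=m^ga',\qquad b=\frac1r\sum_{i=r+1}^{2r}\{y_{2^i}-a\,h_g(-i\log2)\},\qquad H_r(y)=G_g\Big(\frac{\cdot-b}{a}\Big).
\]
The map $H_r$ is equivariant under increasing affine maps and continuous for the norm $\|\cdot\|$.

\begin{lemma}\label{fit}
Let $y_j=h_\gamma(-\log\Gamma_j)$. As $r\to\infty$, $\|H_r(y)-G_\gamma\|\to_P0$, uniformly for $\gamma$ in compact subsets of $[-1/2,\infty)$.
\end{lemma}

\begin{proof}
All the estimates below are uniform on such a set. We have
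\[
y_{2^im}=h_\gamma(-\log m)+m^{-\gamma}h_\gamma(w_{2^im}-i\log2),\qquad i=0,1,2 .
\]
Since $\Psi$ is smooth, $g-\gamma=O_P(m^{-1/2})$ and $a-1=O_P(m^{-1/2}\log m)$. Replacing $(a,g)$ by $(1,\gamma)$ thus changes $b$ by $O_P(e^{Cr}2^{-r^2/2})=o_P(1)$.

Put $Z_j=(\Gamma_j-j)/\sqrt j$. With probability tending to one, $|\Gamma_j/j-1|\le1/2$ for all $j>2^r$. On this event, since $\gamma\ge-1/2$,
\[
y_j-h_\gamma(-\log j)=j^{-\gamma}h_\gamma(w_j)=-j^{-\gamma-1/2}Z_j+O(j^{-1/2}Z_j^2).
\]
Average this over $j=2^i$, $r<i\le2r$. The remainders contribute $O_P(2^{-r/2})$. The leading terms are centered, their coefficients are at most one, and $\operatorname{Cov}(Z_{2^i},Z_{2^l})=2^{-|i-l|/2}$. So their average has variance at most $6/r$.

Hence $(b,a,g)-(0,1,\gamma)\to_P0$. The map $(b,a,g)\mapsto G_g((\cdot-b)/a)$ is uniformly continuous on compact sets, which finishes the proof.
\end{proof}

\section{Conclusion}\label{s6}

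The domain of attraction hypothesis, with no further condition, supports a limit theory for return levels, although it supports none for the index. In the Fr\'echet domain the possible laws are exactly those satisfying (T). The law of the maximum can be learned with probability close to one for $\gamma\ge-1/2$. Gaussian intervals are available in all three domains, outside a set of sample sizes of optimal order.

These results hold for each fixed $F$, not uniformly, and the procedures have not been tuned for moderate samples. We have not determined the universal laws in the Gumbel and Weibull domains, where the scale must be learned together with the location.

\begin{thebibliography}{99}

\bibitem{B} Bailey, D. H. (1976). \emph{Sequential schemes for classifying and predicting ergodic processes}. Ph.D. thesis, Stanford University.

\bibitem{BT} Boucheron, S. and Thomas, M. (2015). Tail index estimation, concentration and adaptivity. \emph{Electron. J. Stat.} 9, 2751--2792.

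\bibitem{CK} Carpentier, A. and Kim, A. K. H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. \emph{Statist. Sinica} 25, 1133--1144.

\bibitem{DdH} Dekkers, A. L. M. and de Haan, L. (1989). On the estimation of the extreme-value index and large quantile estimation. \emph{Ann. Statist.} 17, 1795--1832.

\bibitem{D} Devroye, L. (1983). On arbitrarily slow rates of global convergence in density estimation. \emph{Z. Wahrsch. Verw. Gebiete} 62, 475--483.

\bibitem{DL} Diop, A. and Lo, G. S. (2009). Ratio of generalized Hill's estimator and its asymptotic normality theory. \emph{Math. Methods Statist.} 18, 117--133.

\bibitem{DK} Drees, H. and Kaufmann, E. (1998). Selecting the optimal sample fraction in univariate extreme value estimation. \emph{Stochastic Process. Appl.} 75, 149--172.

\bibitem{FLAN} Fall, A. M., Lo, G. S., Adekpedjou, A. and Ndiaye, C. H. (2013). A supermartingale argument for characterizing the functional Hill process weak law for small parameters. arXiv:1306.5462.

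\bibitem{FHP} Ferreira, A., de Haan, L. and Peng, L. (2003). On optimising the estimation of high quantiles of a probability distribution. \emph{Statistics} 37, 401--434.

\bibitem{GS} Grama, I. and Spokoiny, V. (2008). Statistics of extremes by oracle estimation. \emph{Ann. Statist.} 36, 1619--1648.

\bibitem{dHF} de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer.

\bibitem{HW} Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} 12, 1079--1084.

\bibitem{IH} Ibragimov, I. A. and Has'minskii, R. Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.

\bibitem{LST} Lederer, J., Sabourin, A. and Taheri, M. (2025). Adaptive tail index estimation: minimal assumptions and non-asymptotic guarantees. arXiv:2505.22371.

\bibitem{L} Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.

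\bibitem{LDD} Lo, G. S., Deme, E. H. and Diop, A. (2011). On the generalized Hill process for small parameters and applications. arXiv:1111.4564.

\bibitem{MW} M\"uller, U. K. and Wang, Y. (2017). Fixed-$k$ asymptotic inference about tail properties. \emph{J. Amer. Statist. Assoc.} 112, 1334--1343.

\bibitem{N} Novak, S. Y. (2014). Lower bounds to the accuracy of inference on heavy tails. \emph{Bernoulli} 20, 979--989.

\bibitem{R} Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. \emph{Ann. Math. Statist.} 41, 1397--1409.

\bibitem{Ry} Ryabko, B. Ya. (1988). Prediction of random sequences and universal coding. \emph{Probl. Inf. Transm.} 24, 87--96.

\bibitem{S} Smith, R. L. (1985). Maximum likelihood estimation in a class of nonregular cases. \emph{Biometrika} 72, 67--90.

\bibitem{dV} de Valk, C. (2016). Approximation of high quantiles from intermediate quantiles. \emph{Extremes} 19, 661--686.

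\bibitem{W} Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. \emph{J. Amer. Statist. Assoc.} 73, 812--815.

\end{thebibliography}

\end{document}
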